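# Multi-Player Multi-Armed Walking Bandits without Information Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player multi-armed walking bandits, each of $N$ players reaches only a private, changing subset of $K$ arms, and players who pull the same arm earn nothing. The existing algorithm circulates all subsets at every step, and such sharing has been argued to be necessary for sublinear regret. We determine what players can achieve when they share nothing and observe only their own arms and rewards. If the horizon $T$ consists of $V$ stationary segments with unknown boundaries, we obtain regret $\tilde O(\sqrt{NKVT}+NKV)$. For $K\ge 2N$ this is optimal up to logarithms in all four parameters when rewards may change as arms move. It remains optimal for fixed rewards when $K=O(N)$. We also locate the speed at which sharing becomes necessary. Up to logarithms, the long-run loss per player can be made to vanish exactly when fewer than one arm moves per step.

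## Introduction

The multi-armed bandit is the basic model of learning while acting (Lai and Robbins 1985). In its multi-player version, MPMAB, several players choose among the same arms, and a collision gives zero reward. A central finding is that collisions can carry messages, so decentralized players do about as well as a central controller (Boursier and Perchet 2019; Wang et al. 2020).

That finding relies on every player reaching every arm. Base stations serving mobile users do not fit this assumption, since each station sees only the users currently in range. Xiong and Li (2022) modeled this situation as *multi-player multi-armed walking bandits*, MPMAB-WA. Their algorithm gives every player all local arm sets at every step and sends $O(N^2KT)$ bits. They argue by example that regret is linear without this sharing, even when the sets are fixed. They also point out that communication may be the dominant cost in a large network.

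This leaves open whether collisions can replace communication when arms walk, and at what price. We call a policy *silent* if it uses no explicit messages, and prove three results.

1. **The minimax regret.** With $V$ stationary segments, silent players achieve regret $\tilde O(\sqrt{NKVT}+NKV)$. A matching lower bound holds if rewards may change when arms move. For fixed rewards it holds if $K=O(N)$ or $V=1$.
2. **The price of silence.** If rewards are known, a central controller has zero regret. Silent players still lose $\Omega(N\sqrt{(V-1)T}+N^2V/\log N)$, up to the trivial limit $NT$. A single change already rules out logarithmic regret.
3. **The critical speed.** If arms make $M$ individual moves, possibly some at every step, silent players achieve regret $\tilde O(NT^{2/3}(M+NK)^{1/3})$. Regret $\Omega(NT)$ is unavoidable once $M\ge T\log N$.

The main difficulty is the term $NK$ per segment. It lets each player spend only polylogarithmically many pulls per arm on coordination. Within this budget, players must discover who can collide with whom and then solve a matching problem. Collecting the sets at a leader is too slow: she hears one bit per step, and all $N$ players lose reward while they wait.

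We instead split the players into clusters in which a broadcast takes $\tilde O(d)$ steps, at a loss of $\tilde O(N/d)$ matched pairs. Each cluster computes its exploration plan with $\tilde O(K)$ broadcasts. Time multiplied by loss is then $\tilde O(NK)$ for every $d$, so we can keep doubling $d$.

## Related Work

Collision-coded messages are due to Boursier and Perchet (2019) and were developed by Wang et al. (2020) and Shi et al. (2021). These works assume full access to the arms.

The closest dynamic results concern players who enter and leave. Rosenski, Shamir, and Szlak (2016) obtain regret $\tilde O(\sqrt{xT})$ for $x$ such events and a fixed reward gap. Fan et al. (2025) obtain square-root regret without a common clock by probing occupied arms. There, too, every active player reaches every arm, so no matching problem arises. Uba and Yamaguchi (2026) study changing availability in competing bandits, where the objective is different.

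Several of our tools come from elsewhere.

- Blikstad et al. (2022) showed that cutting planes solve bipartite matching with nearly linear communication. We apply their method to a concave objective.
- The exploration analysis follows inverse-gap weighting (Simchi-Levi and Xu 2022).
- The clustering combines the sampling of unspanned edges (Filtser, Kapralov, and Nouri 2021), ball growing (Awerbuch 1985), and broadcast on shallow low-degree trees (Ravi 1994).
- The flooding bound uses the degree-sum argument of Feige et al. (1990).
- Huang et al. (2015) proved communication lower bounds for approximate matching. Ours also hides one useful edge among many useless ones.
- Our second algorithm is an auction (Bertsekas 1988), as used for MPMAB by Kalathil, Nayyar, and Jain (2014).

Limiting coordination pulls resembles saving energy in radio networks (Dani et al. 2021; Chang and Guan 2026). In our setting, however, arms cannot compute, and listeners jam one another.

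## Problem Formulation

There are $N\ge2$ players, $K\ge N$ arms and $T\ge2$ steps. Put $\ell=\lceil\log_2(KT)\rceil$. The notation $\tilde O$ hides powers of $\ell$. *With high probability* means with probability at least $1-(KT)^{-c}$, where $c$ can be made any constant.

**Walking Arms with Collisions.** At step $t$, player $i$ sees her set $\mathcal S_i(t)$. She pulls one arm in it or stays idle. The sets are chosen in advance and are otherwise arbitrary. A pair $(i,k)$ with $k\in\mathcal S_i(t)$ is a *link*, and the links form the bipartite *access graph*. Rewards lie in $(0,1]$ and are independent over arms and steps. A player alone on an arm receives its reward. Players who collide receive zero, and therefore notice the collision.

**Mobility.** A *segment* is a maximal interval on which the access graph is constant. We let $V$ bound the number of segments. An arm *moves* when the set of players who reach it changes. We let $M$ bound
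$$\sum_{t=2}^T\min\{N,\ \text{number of arms moving at }t\}.$$

**Rewards.** In the *fixed* model of Xiong and Li, arm $k$ always has the same distribution, with mean $\mu_k$. In the more general *renewable* model, its distribution may change at step $t$, provided no player has $k\in\mathcal S_i(t-1)=\mathcal S_i(t)$.

**Policy.** A silent player acts on her index, her own sets and rewards so far, and a common random seed. She knows $N,K,T$ and the bound $V$ or $M$. Local computation is unrestricted.

**Regret.** Let $\mathrm{OPT}(t)$ be the largest total mean of a matching in the access graph at step $t$. Then
$$R(T)=\sum_{t=1}^T\mathrm{OPT}(t)-\mathbb E[\text{total reward}].$$

**Remark 1.** We allow idling, which corresponds to a station not transmitting. Xiong and Li assume that every arm is reachable and that only neighbors in a communication graph share arms. Our algorithms need neither assumption. Our lower-bound instances satisfy both, with the complete communication graph.

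## The SILENT-WA Algorithm

### Algorithm Overview

Players form *teams* with disjoint sets of arms. Each team treats its problem as stationary and improves its plan using the subroutines Cluster and Plan. A third subroutine, Watch, dissolves and rebuilds teams after changes.

**Frames.** A *word* has $O(\ell)$ bits and includes its sender's index. Each bit is encoded as 01 or 10. A *frame* consists of an opening step and two halves, each as long as an encoded word.

A player *attends* an arm by pulling it in the opening step, sending in one half and listening in the other. To send, she pulls on the ones and idles on the zeros. To listen, she pulls throughout and records the collisions. She ignores invalid patterns.

A player *serves* an arm by pulling it throughout the frame, except that a collision in the opening step makes her idle for the rest of the frame. Serving therefore never disturbs a message, and one attendance displaces at most two served pairs.

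**Sweeps and Gossip.** Let $F$ be a set of links, each known to its player. A *sweep* on $F$ has levels $h=1,\dots,\lceil\log_2N\rceil$, each of $K$ frames. At level $h$, split the player indices into consecutive blocks of size $2^h$. For arm $k$ and block $b$, the smallest $F$-neighbor of $k$ in each half of the block attends $k$ in frame $(b+k)\bmod K$. The one from the lower half sends first.

If players $i,j$ meet in this way, $(i,j,k)$ is a *contact*. The contacts of each arm form a tree. Running the levels upward and then downward computes a sum or a minimum over the arm's neighbors and reports it to all of them.

In *gossip*, each contact $e=(i,j,k)$ has a number $w_e$ that is at least the $F$-degrees of $i$, $j$ and $k$. In each frame, the seed activates $e$ independently with probability $1/(4\ell w_e)$. A player with exactly one active contact attends it.

**Exploration and Exploitation.** Frames come in triples: a *watch* frame, a *planning* frame and a *sampling* frame. A *plan* is a distribution over matchings. For a sufficiently large $L_0=\tilde O(K)$ and constant $C$, let
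$$L_j=2^jL_0,\qquad \lambda_j=\sqrt{N/(KL_j)},\qquad d_j=C\ell^22^j .$$
Every subroutine has a fixed frame budget, so teammates stay synchronized. Different subroutines use independent parts of the seed.

> **Algorithm 1: SILENT-WA for one player**
>
> Execute Watch in the watch frames. While Watch declares the player *running*, execute epochs $j=1,2,\dots$ of $L_j$ triples each.
>
> 1. For each triple, draw a matching from plan $j$ using the seed. Serve the assigned arm whenever not attending. Plan 1 is empty.
> 2. In each sampling frame, round the first reward to a random bit with the same mean.
> 3. In the planning frames, prepare plan $j+1$. Use a sweep to average each arm's bits from epoch $j-1$, giving $\hat\mu^{j+1}_k$ (zero if there are none). Run Cluster with $d_{j+1}$, then Plan with $\hat\mu^{j+1},\lambda_{j+1},L_{j+1}$.
>
> A player who is not running pulls only as Watch requires.

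### Cluster

Cluster builds a sparse, low-degree subgraph $F$ of the team's access graph. It *marks* the few vertices that would be overloaded, and then cuts $F$ into balls. Put $\sigma=2\ell$ and $\omega=4\sigma^2$.

> **Algorithm 2: Cluster with parameter $d$**
>
> Initially $F$ is empty, nothing is marked, and all arms are *open*.
>
> 1. For $\alpha=2^{-\ell},2^{1-\ell},\dots,1$:
>    - (a) Sample each open arm with probability $\alpha$, obtaining a set $Y$. Links between $Y$ and unmarked players become *pending*.
>    - (b) For $\beta=2^{-\ell},2^{1-\ell},\dots,1$:
>      - Mark each player or arm with more than $d/\beta$ pending links. Its links stop being pending.
>      - Add each pending link to $F$ with probability $\beta$. Let every player learn her component of $F$.
>      - Links whose ends are within $F$-distance $\sigma$ stop being pending.
>    - (c) Close each arm that is marked, or whose unmarked players are all within $F$-distance $2\sigma^2$ of the smallest of them.
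> 2. In each component of $F$, while a player remains, consider balls $B(r)$ around the smallest such player in the remaining graph. Take the least multiple $r\ge0$ of $\omega$ with $|B(r+\omega)|\le(1+1/d)|B(r)|$. Mark the players in $B(r+\omega)\setminus B(r)$, and remove $B(r)$ as a *cluster*.

A link is *kept* if neither end is marked. Marked vertices can still relay words. In a *round*, each player may offer a word, and her whole cluster learns the smallest offer.

### Plan

Consider a cluster with players $I$. Let $E$ be their kept links and $J$ the arms of those links. For $H\subseteq E$, let $\mathcal P(H)$ be the convex hull of the indicator vectors of the arm sets of matchings in $H$. The cluster approximately maximizes
$$f(x)=\sum_{k\in J}f_k(x_k),\qquad f_k(z)=\hat\mu_kz+\lambda\ln(1+Lz),$$
over $\mathcal P(E)$. The logarithm forces exploration.

The cluster cannot afford to announce $E$, so it works with the convex dual function
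$$g(p,v)=\sum_{i\in I}v_i+\sum_{k\in J}\max_{0\le z\le1}\big(f_k(z)-p_kz\big).$$
Put $U=1+L$ and $\theta=1/(4K^2L^4U)$.

> **Algorithm 3: Plan with parameters $\hat\mu,\lambda,L$**
>
> 1. Announce $J$ and its estimates in $K$ rounds. Set $H=\emptyset$ and $G=[0,U]^{J\cup I}$.
> 2. Repeat $\lceil6K\ln(2/\theta)\rceil$ times:
>    - Let $c=(p,v)$ be the centroid of $G$. In one round, each player $i$ offers a kept link $(i,k)$ with $p_k>v_i$, if she has one.
>    - If a link is announced, add it to $H$ and impose its constraint $p_k\le v_i$ on $G$.
>    - Otherwise take a subgradient $\xi$ of $g$ at $c$. Leave the loop if $\xi=0$. If not, retain the points $q\in G$ with $\xi\cdot(q-c)\le0$.
> 3. By a common rule, choose a maximizer $x$ of $f$ over $\mathcal P(H)$ and a distribution over matchings with marginals $x$.

### Watch

Time is divided into *periods* of $P$ triples. A player is *free*, *registered* or *frozen*, and starts free. When her set changes, she becomes frozen: she erases her records and idles until the next period, when she becomes free. The watch frames of each period contain a check followed by a registration.

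**Registration.** The free players perform four steps. Anyone who fails a step remains free and sits out the rest.

1. A sweep on all their links creates contacts. Each contact takes $w_e$ to be the largest of its three degrees.
2. They gossip for $\tilde O(K)$ frames. Each sends her *root*, initially her own index. On hearing a smaller root, she adopts it, records the sender as her parent and clears her list of children. On hearing a larger root, she records the sender as a child. Records include the frame and arm of the meeting. Her *label* is her final root together with the period number.
3. They hold a *roll call*. The recorded meetings are replayed in reverse order. A player says "present" to her parent if she has heard it from all her children. A root who hears from all her children *passes*. The meetings are then replayed forward, and each passing player tells her children that they pass. Words carry the addressee and the label, and mismatches are ignored.
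4. Those who passed perform a sweep. A player who finds herself smallest on an arm becomes its *guard*, and her label is relayed downward. A player becomes registered if, on each of her arms, she is the guard or receives her own label.

**Check.** The following two steps are performed twice.

1. For each $k$, the registered guards of arm $k$ and all free players who reach $k$ pull it throughout frame $k$. These count as attendances. A guard who sees a collision after the opening step becomes free.
2. Registered players hold a roll call with their stored records. Those who do not pass become free.

A player is *running* from the end of the first check she survives until she stops being registered. A *team* consists of a root and her recorded descendants, and its arms are those its members had at registration. Its *life* is the interval during which all its members are running under its label.

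## Performance Analysis

We first state the guarantees of the subroutines and then the regret bounds. Proofs are in the appendix.

### Collision Mitigation

**Lemma 1.** *Let a team of $n$ players run Cluster with $d\ge C\ell^2$. With high probability it uses $\tilde O(Kd)$ frames and $\tilde O(nK)$ attendances, and:*

1. *only $\tilde O(n/d)$ vertices are marked;*
2. *all kept links of an arm lead to the same cluster;*
3. *all clusters can perform a round simultaneously, in $\tilde O(d)$ frames and $O(n)$ attendances.*

**Lemma 2.** *For $\lambda\le1$, the output $x$ of Plan satisfies, for every $y\in\mathcal P(E)$,*
$$\sum_{k\in J}\frac{\lambda y_k}{x_k+1/L}\le\hat\mu\cdot(x-y)+\lambda|J|+\frac1L .$$

Call a period *clean* if no set changes at any of its steps.

**Lemma 3.** *Watch needs $\tilde O(K)$ frames per period. Its course depends only on the arm sets and its part of the seed. Moreover:*

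1. *During a team's life, no running player outside the team reaches any of its arms.*
2. *With high probability, the following holds whenever periods $s-1$ and $s$ are clean. In period $s$, no team's life ends, nobody registers, and Watch uses $O(K)$ attendances. After the check, every player belongs to a living team.*

### Regret Analysis

**Theorem 1.** *Take $P=P_0+\lceil\sqrt{KT/(NV)}\rceil$, where $P_0=\tilde O(K)$ is the frame budget of Watch. In the renewable model, and hence in the fixed model, SILENT-WA satisfies*
$$R(T)=\tilde O\big(\sqrt{NKVT}+NKV\big).$$

**Theorem 2.** *There is a constant $N_0$ such that the following holds for $N\ge N_0$, $K\ge2N$ and $1\le V\le T$. Every silent policy has worst-case regret*

*(a) $\Omega\big(\min\{NT,\ N\sqrt{(V-1)T}+N^2V/\log N\}\big)$ in the fixed model, even with deterministic rewards known to all players;*

*(b) $\Omega\big(\min\{NT,\ \sqrt{NKVT}+NKV/\log K\}\big)$ in the renewable model.*

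The two models coincide when $V=1$, which gives the following.

**Corollary 1.** *In this range of parameters, the minimax regret of silent policies in the renewable model is*
$$\tilde\Theta\big(\min\{NT,\ \sqrt{NKVT}+NKV\}\big).$$
*The same holds in the fixed model if $K=O(N)$ or $V=1$.*

**Remark 2.** The two terms in Theorem 2(a) have different causes. A player on an arm that only she reaches cannot be interrupted, so she must give up reward to find out whether anything has changed. After a change, she may need $\Omega(N/\log N)$ steps to learn which of her arms is uncontested.

The parameter $V$ treats the movement of one arm as a change of the whole system. A second algorithm, given in the appendix, charges for each move separately.

**Theorem 3.** *In the fixed model, SILENT-WA-AUCTION satisfies*
$$R(T)=\tilde O\big(NT^{2/3}(M+NK)^{1/3}\big).$$

**Remark 3.** An instance with $V=\min\{T,\lfloor M/N\rfloor+1\}$ segments respects the move bound $M$. For $N\ge N_0$ and $K\ge2N$, Theorems 2(a) and 3 therefore place the minimax value of $R(T)/(NT)$ between
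$$\Omega\Big(\min\Big\{1,\frac{M}{T\log N}\Big\}\Big)\qquad\text{and}\qquad\tilde O\Big(\Big(\frac{M+NK}{T}\Big)^{1/3}\Big).$$
For long horizons, sharing thus becomes necessary at one move per step, up to logarithms, however many arms there are.

## Conclusion

Collisions can replace information sharing in walking bandits until about one arm moves per step. For piecewise stationary walks, we determined the minimax regret up to logarithms in the renewable model, and in the fixed model when $K=O(N)$ or $V=1$. The remaining fixed-reward cases, the exact dependence on $M$, and adaptation to unknown $V$ are open. We have not optimized local computation or the logarithmic factors.

## References

Althöfer, I.; Das, G.; Dobkin, D.; Joseph, D.; and Soares, J. 1993. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

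Awerbuch, B. 1985. Complexity of network synchronization. *Journal of the ACM*, 32(4).

Bertsekas, D. 1988. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14.

Blikstad, J.; van den Brand, J.; Efron, Y.; Mukhopadhyay, S.; and Nanongkai, D. 2022. Nearly optimal communication and query complexity of bipartite matching. *FOCS*.

Boursier, E.; and Perchet, V. 2019. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.

Chang, Y.-J.; and Guan, Y. Z. 2026. Energy-efficient aggregation and minimum-degree spanning trees in radio networks. arXiv:2605.30546.

Dani, V.; Gupta, A.; Hayes, T.; and Pettie, S. 2021. Wake up and join me! An energy-efficient algorithm for maximal matching in radio networks. *DISC*.

Fan, J.; Zhao, C.; Li, S.; and Wang, S. 2025. Decentralized asynchronous multi-player bandits. arXiv:2509.25824.

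Feige, U.; Peleg, D.; Raghavan, P.; and Upfal, E. 1990. Randomized broadcast in networks. *Random Structures & Algorithms*, 1(4).

Filtser, A.; Kapralov, M.; and Nouri, N. 2021. Graph spanners by sketching in dynamic streams and the simultaneous communication model. *SODA*.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10(4).

Huang, Z.; Radunović, B.; Vojnović, M.; and Zhang, Q. 2015. Communication complexity of approximate matching in distributed graphs. *STACS*.

Kalathil, D.; Nayyar, N.; and Jain, R. 2014. Decentralized learning for multiplayer multiarmed bandits. *IEEE Transactions on Information Theory*, 60(4).

Lai, T. L.; and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1).

Ravi, R. 1994. Rapid rumor ramification: Approximating the minimum broadcast time. *FOCS*.

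Razborov, A. 1992. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2).

Rosenski, J.; Shamir, O.; and Szlak, L. 2016. Multi-player bandits: A musical chairs approach. *ICML*.

Shi, C.; Xiong, W.; Shen, C.; and Yang, J. 2021. Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization. *NeurIPS*.

Simchi-Levi, D.; and Xu, Y. 2022. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3).

Topkis, D. 1985. Concurrent broadcast for information dissemination. *IEEE Transactions on Software Engineering*, 11(10).

Uba, S.; and Yamaguchi, Y. 2026. Regret analysis of sleeping competing bandits. arXiv:2603.19700.

Wang, P.-A.; Proutiere, A.; Ariu, K.; Jedra, Y.; and Russo, A. 2020. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*.

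Xiong, G.; and Li, J. 2022. Decentralized stochastic multi-player multi-armed walking bandits. arXiv:2212.06279.

## Appendix A. The SILENT-WA-AUCTION Algorithm

This algorithm uses the frames defined above and only private randomness. Fix $\epsilon$ with $1/\epsilon$ an integer. A period now consists of $N/\epsilon^2$ frames.

At the start of a period, player $i$ calls arm $k$ *tested* if she has observed at least $\lceil C\ell/\epsilon^2\rceil$ positive rewards from it. Its value $w_{ik}$ is then the average of the first that many, rounded to the nearest multiple of $\epsilon$. Untested arms have value 1. She *lists* the $N$ most valuable arms in her current set, or all of them if there are fewer. She sets $u_i=1$ and starts as a *bidder*.

> **Algorithm 4: one frame of SILENT-WA-AUCTION**
>
> 1. A bidder selects at most one arm, each listed arm having probability $1/N$. She attends it if it is accessible, listening first. She abandons the visit if she loses access.
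> 2. A *holder* pulls her arm throughout, unless the opening step collides. In that case she sends the arm's price $p_k$ and then listens.
> 3. A visitor reads complete silence as price zero. If she learns a price $p_k$ with $w_{ik}-p_k\ge u_i+\epsilon$, she sends "take" and becomes the holder at price $w_{ik}-u_i$. Otherwise she sends nothing.
> 4. A holder who hears "take", or loses access to her arm, becomes a bidder.
> 5. After $CN\ell$ consecutive frames of bidding at the same $u_i$ without taking an arm, a bidder lowers $u_i$ by $\epsilon$. If $u_i$ is already zero, she retires for the period.

## Appendix B. Proofs of Main Results

All union bounds over frames, players and arms involve polynomially many events in $KT$. Their failure probabilities therefore contribute $O(1)$ to the regret.

### Frames, Sweeps and Gossip

**Lemma 4.**

1. *Even if players stop in mid-frame, a received word was sent on that arm and in that frame by the player it names. If nobody stops, a word is received exactly when the arm has two attendees in opposite roles, and then both words are received.*
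2. *If nobody stops, a sweep on $F$ takes $O(K\ell)$ frames and $O(|F|\ell)$ attendances. The contacts of each arm form a tree on its neighbors, of depth and degree at most $\ell$.*
3. *If nobody stops, then with high probability gossip completes each contact $e$ in every window of $O(\ell^2w_e)$ frames.*

*Proof.* (1) A listener observes the OR of the other attendees' patterns. If this is valid, some attendee pulled during the last pair, so she was present during all earlier pairs. She is not a listener, since a listener produces 11. Her pattern has a one in every pair, and hence equals the OR. If nobody stops, a second listener or a second sender makes the OR invalid, because different senders have different words.

(2) A player's arms receive different frames. So do the blocks of an arm, since $N\le K$. By induction on the level, each player knows whether she is the smallest neighbor in her half-block. She has at most one contact per arm per level, and levels increase along the path to the smallest neighbor.

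(3) The activation probabilities of the contacts at any player or arm sum to at most $1/4$. Given that $e$ is active, no other contact at its two players or its arm is active with probability at least $1/4$. So $e$ succeeds with probability at least $1/(16\ell w_e)$, independently in each frame. ∎

### Proof of Lemma 1

Put $m=c_0n\ell$ for a large constant $c_0$. We show by induction that, with high probability, at most $36m/\alpha$ arms are open when iteration $\alpha$ begins. This holds initially because $K\le2^\ell$. By a Chernoff bound, it implies $|Y|\le72m$.

**The inner loop.** We claim that $O(m\ell/\beta)$ links are pending when iteration $\beta$ begins. Initially there are at most $n|Y|\le|Y|/\beta$.

Consider all graphs $H$ on the players and $Y$ with at most $3(n+|Y|)$ edges. There are $e^{O(m\ell)}$ of them. Let $B_H$ be the set of links that are pending after the marking step and whose ends have $H$-distance greater than $\sigma$.

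By Lemma 6, the newly sampled links have a subgraph $H$ of this kind for which $B_H$ contains no sampled link. Lemma 7 then gives $|B_H|=O(m\ell/\beta)$. Since $H\subseteq F$, every link that remains pending is in $B_H$. This proves the claim.

Each inner iteration therefore marks $O(m\ell/d)$ vertices. By Chernoff bounds, it adds $O(m\ell)$ links, with at most $2d$ at each vertex. For large $C$, the whole inner loop marks at most $m$ vertices.

No link is pending after $\beta=1$. Hence the unmarked players of any unmarked arm in $Y$ are pairwise within $F$-distance $2\sigma$.

**The outer loop.** Consider pairs $(H,Z)$, where $H$ is a graph on the players with at most $3n$ edges and $Z$ is a set of players. There are at most $e^m$ such pairs. Let $B_{H,Z}$ be the set of arms, open at the start of the iteration, that have two players outside $Z$ at $H$-distance greater than $\sigma$.

After the inner loop, take $Z$ to be the marked players. Obtain $H$ by applying Lemma 6 to the graph that joins players at $F$-distance at most $2\sigma$. Only marked arms of $Y$ can lie in $B_{H,Z}$, so $|B_{H,Z}\cap Y|\le m$. Lemma 7 gives
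$$|B_{H,Z}|\le 18m/\alpha=36m/(2\alpha).$$
Every arm outside $B_{H,Z}$ is closed after step 1(c), which completes the induction.

After $\alpha=1$ no arm is open. Thus two unmarked players who share an unmarked arm are within $F$-distance $\omega$. Summing over the $O(\ell^2)$ iterations, $F$ has $\tilde O(n)$ links and degree $\tilde O(d)$, and $\tilde O(n/d)$ vertices are marked.

**The balls.** Every radius is at most $\omega d\ell$, because $(1+1/d)^{d\ell}\ge2K$. The removed balls are disjoint, so step 2 marks at most $(n+|F|)/d$ players. This proves (1).

Suppose two unmarked players share an unmarked arm. Take an $F$-path of length at most $\omega$ between them, and the first removed ball $B(r)$ that meets it. The path was intact at that time, so it lies in $B(r+\omega)$. Its ends are unmarked, so both lie in $B(r)$. This proves (2).

**Rounds.** All players of a cluster know a common breadth-first tree rooted at its center. Order the children of every vertex by decreasing subtree size.

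To broadcast, a player who receives the word on arm $k$ uses the next frame to pass it, on $k$, to the next child of $k$. In the following frames she passes it to the first child of each of her own child arms, in order. No player or arm is needed twice in a frame, and different clusters are disjoint.

The arrival time at a player is at most the sum of the ranks along her path from the root. A rank above one at least halves the subtree, so it occurs at most $\ell$ times. The total time is at most the depth plus $\ell$ times the degree, which is $\tilde O(d)$. There is one meeting per non-root player. The reversed schedule collects a minimum at the root. This proves (3).

**Implementation.** Each marking step and each step 1(c) needs $O(1)$ sweeps on the team's links.

To learn the components of $F$, the players sweep on $F$ and then gossip, with all $w_e$ equal to the degree bound $\tilde O(d)$. Group the frames into stages of length $\tilde O(d)$, so that every contact succeeds in every stage. Throughout a stage, each player sends one link that she knows and has not sent in an earlier stage. By Lemma 8, $\tilde O(N)$ stages suffice.

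There are $\tilde O(n)$ contacts, each active $\tilde O(1)$ times per stage with high probability. Step 2 needs no messages. The totals are $\tilde O(K+Nd)$ frames and $\tilde O(nK)$ attendances. ∎

### Proof of Lemma 2

Let $Q(H)=\{(p,v)\in[0,U]^{J\cup I}:p_k\le v_i\text{ for all }(i,k)\in H\}$.

By integrality of bipartite matching, $\mathcal P(H)$ consists of the $x\in[0,1]^J$ for which some $z\ge0$ on $H$ satisfies $x_k\le\sum_iz_{ik}$ and $\sum_kz_{ik}\le1$. Dualizing these linear constraints with multipliers $p_k$ and $v_i$ gives
$$\max_{\mathcal P(H)}f=\min_{Q(H)}g.$$
The multipliers can be truncated at $U$ because $f_k'\le U$.

Now let $H$ be the final set of announced links, and put $\eta=2KU\theta=1/(2KL^4)$. We claim that
$$\max_{\mathcal P(E)}f\le f(x)+\eta.\tag{1}$$
If the loop ends with $\xi=0$, the centroid lies in $Q(E)$ and minimizes $g$, so (1) holds.

Otherwise let $\nu=|I|+|J|\le2K$. The set $Q(H)$ contains every point of the box with $p\le U/2\le v$, so its volume is at least $(U/2)^\nu$. Shrink it by the factor $\theta$ toward a minimizer of $g$ over $Q(H)$. Since $0\le g\le2KU$ on the box, convexity gives $g\le f(x)+\eta$ on the shrunken set.

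By Lemma 9, the final $G$ has volume less than $(\theta U/2)^\nu$. So some point $q$ of the shrunken set was cut off. Link constraints do not remove points of $Q(H)$. Hence $q$ was removed by a subgradient cut at some $c\in Q(E)$, and
$$\max_{\mathcal P(E)}f\le g(c)\le g(q)\le f(x)+\eta.$$

Finally, apply (1) at $x+\gamma(y-x)$ with $\gamma=1/(KL^3)$. Since $|f_k''|\le L^2$,
$$\nabla f(x)\cdot(y-x)\le\eta/\gamma+\gamma KL^2/2=1/L.$$
Substituting $f_k'(x_k)=\hat\mu_k+\lambda/(x_k+1/L)$ proves the lemma. ∎

### Proof of Lemma 3

The frame count follows from the definition. Serving players leave an attended arm after the opening step, so the rest of the algorithm does not affect Watch.

Lemma 4(1) gives two facts that hold even when players freeze.

- If a player passes a roll call, she belongs to the team with her label. Every member of that team was still taking part at her turn in the reverse replay.
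- Every arm of a registered player was given a guard in her team. Indeed, the label relayed to her originated at a guard who had passed the roll call under that label.

**Isolation.** Suppose a member of team $X$ passes both roll calls of a check. Let $j\notin X$ be unfrozen at the end of that check. We claim that $j$ reaches no arm $k$ of $X$.

By the two facts, a guard in $X$ pulled $k$ in both halves of the check and saw no collision. Suppose $j$ reaches $k$. If $j$ was free after the first roll call, she pulled $k$ in the second half. Otherwise she passed the first roll call in another team, whose guard pulled $k$ in the first half. Both cases are contradictions.

The members of a living team passed the latest completed check. So did every other running player, and her set has not changed since. Isolation therefore proves (1).

**A clean check.** In a clean period, suppose a member of $X$ passes both roll calls. All meetings of the second reverse replay succeeded, so no two share a frame and an arm. No outsider reaches these arms, so the forward replay also succeeds. Thus the whole team survives. It has one guard per arm, since two would have collided.

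By isolation, the free players now form a union of components of the access graph.

**A clean registration.** Fix one such component. Take a shortest path $i_0,k_1,i_1,\dots,k_r,i_r$ from its smallest player to any other. Let $a_s$ be the degree of $k_s$, and let $b_s$ be the largest degree of a player who reaches $k_s$. By Lemma 4, the smallest index travels from $i_{s-1}$ to $i_s$ in $\tilde O(a_s+b_s)$ frames.

Because the path is shortest, a player is adjacent to at most two of the $k_s$, and an arm is within distance two of at most three. Hence
$$\sum_s(a_s+b_s)\le2N+3K.$$
So with high probability all players of the component adopt the same root within the budget.

Meetings succeed in both directions, so the parent and child records agree. The roll call and the final sweep then succeed, and the component becomes a team.

After a clean period, then, the players are partitioned into fully registered teams with disjoint arms and one guard per arm. If the next period is clean, all of them pass its check, using $O(K+N)$ attendances. Nobody is free to register. This proves (2). ∎

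### Proof of Theorem 1

Define a team's *internal regret* at a step as its optimal matching value, minus the total mean of the arms that its plan assigns to exactly one member, plus twice its number of current planning attendances. This quantity is nonnegative.

**Lemma 5.** *Consider a team with $n$ players and $\kappa$ arms, with constant sets and means and no outside pulls in its planning and sampling frames. Its expected internal regret over the first $\tau$ steps is*
$$\tilde O\Big(nK+\sqrt\tau\,\big(\kappa\sqrt{N/K}+n\sqrt{K/N}\big)\Big).$$

*Proof.* Plan uses $\tilde O(K)$ rounds. By Lemma 1, preparing plan $j$ takes $\tilde O(K2^j)$ frames, which fits in epoch $j-1$ for large $L_0$. It uses $\tilde O(nK)$ attendances. There are $O(\ell)$ epochs, so attendances and epoch 1 together cost $\tilde O(nK)$.

Let $\mathcal P$ be the polytope defined by all the team's links, and let $x^j$ be the marginals of plan $j$. For $y\in\mathcal P$, define
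$$r(y)=\max_{y^*\in\mathcal P}\mu\cdot(y^*-y),\qquad e_j(y)=\sum_ky_k|\hat\mu^j_k-\mu_k|.$$

Choose $z_0=\tilde O(n)$ with $z_0\ge8n$, so that at most $z_j=z_02^{-j}$ vertices are marked for plan $j$. A matching has at most $z_j$ links at marked vertices. Thus each $y\in\mathcal P$ dominates a vector $y'$ that is achievable with kept links and satisfies $\|y-y'\|_1\le z_j$. By Lemma 1(2), we may sum Lemma 2 over the clusters. For $j\ge2$ this gives
$$\sum_k\frac{\lambda_jy'_k}{x^j_k+1/L_j}\le\hat\mu^j\cdot(x^j-y)+z_j+\lambda_j\kappa+\frac n{L_j}.\tag{2}$$

Given the past, the number of samples of arm $k$ in epoch $j$ is binomial with parameters $L_j,x^j_k$. Chernoff and Hoeffding bounds give, with high probability and for a constant $c_1$,
$$|\hat\mu^{j+2}_k-\mu_k|\le\sqrt{\frac{c_1\ell}{1+L_jx^j_k}}\le\frac{\lambda_j}{16(x^j_k+1/L_j)}+\frac{4c_1\ell}{\lambda_jL_j}.\tag{3}$$

Put $\varepsilon_j=z_j+\lambda_j\kappa+n/L_j+4c_1\ell n/(\lambda_jL_j)$, so that $\varepsilon_j\le4\varepsilon_{j+2}$. We prove by induction that
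$$e_j(y)\le r(y)/2+16\varepsilon_j\qquad\text{for all }y\in\mathcal P.\tag{4}$$
For $j=2,3$, this follows from $e_j(y)\le n\le z_j$.

Assume (4) for $j$. The right side of (2) is at most
$$r(y)-r(x^j)+e_j(x^j)+e_j(y)+\varepsilon_j\le\tfrac32r(y)-\tfrac12r(x^j)+33\varepsilon_j.\tag{5}$$
Apply (3) to $y'$, and bound the errors on $y-y'$ by one. Then
$$e_{j+2}(y)\le\varepsilon_j+\tfrac1{16}\big(\tfrac32r(y)+33\varepsilon_j\big)\le r(y)/2+16\varepsilon_{j+2}.$$
This proves (4).

The left side of (2) is nonnegative. Taking an optimal $y$ in (5) therefore gives $r(x^j)\le66\varepsilon_j$. So epoch $j$ costs
$$\tilde O(L_j\varepsilon_j)=\tilde O\Big(nK+\sqrt{L_j}\,\big(\kappa\sqrt{N/K}+n\sqrt{K/N}\big)\Big).$$
Every epoch $j\ge2$ that begins within $\tau$ steps has $L_j\le2\tau$. Summing proves the lemma. ∎

To prove the theorem, condition on the seed of Watch, assuming Lemma 3(2) holds. The teams and their lives are then deterministic.

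Call period $s\ge3$ *good* if periods $s-2,s-1,s$ are clean. At most $3V$ periods are not good, and they cost $\tilde O(NPV)$.

Throughout a good period, living teams partition the players and have disjoint arms. Their optimal values therefore sum to $\mathrm{OPT}(t)$. The regret of the period is at most their internal regret plus $\tilde O(K)$ for Watch.

Each arm of a living team lies in some member's unchanged set, so its distribution is constant. By Lemma 3(1), Lemma 5 applies to each team $X$ for the length $\tau_X$ of its life.

Registration occurs in at most $2V$ periods. Teams registered in the same period begin their lives together, and teams alive together share no player or arm. So each player and each arm belongs to at most $2V$ teams with nonempty lives, and these lives are disjoint in time. By Cauchy–Schwarz,
$$\sum_Xn_X\le2NV,\qquad\sum_Xn_X\sqrt{\tau_X}\le N\sqrt{2VT},\qquad\sum_X\kappa_X\sqrt{\tau_X}\le K\sqrt{2VT}.$$
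Consequently
$$R(T)=\tilde O\big(NPV+KT/P+NKV+\sqrt{NKVT}\big).$$
Substituting the value of $P$ proves the theorem. ∎

### Proof of Theorem 2

We give three distributions over instances. Expected regret is nonnegative at every step, so we may ignore any steps. Each part of the theorem follows by taking the larger of its two bounds.

**Detecting a change.** Let $V\ge2$. Form $\lfloor N/3\rfloor$ disjoint groups, each with three players and arms $a,b,c,e$. Arm $c$ pays $1/2$ and the others pay 1. Normally the sets are
$$\{b\},\qquad\{b,c\},\qquad\{a,e\}.$$
During a *visit*, arm $a$ moves from the third player to the first. Leftover players receive a private arm. Leftover arms go to the third player of one group.

Outside a visit, the group loses at least $1/2$ whenever the second player does not pull $c$. During a visit, it loses at least $1/2$ whenever she does.

Put $W=\lfloor V/2\rfloor$ and $h=\lfloor\sqrt{T/W}\rfloor$. Take $W$ consecutive windows, each with $h$ blocks of $h$ steps. Independently in each window, with probability $1/2$, all groups have a visit during one common uniformly random block. A visit in the last window never ends. There are at most $2W\le V$ segments.

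Fix a group, a window, the seed and the earlier windows. Let $x$ be the number of blocks in which the second player would ever fail to pull $c$ if there were no visit. If the visit falls in any other block, her observations are unchanged, so she pulls $c$ throughout that block. The expected loss is at least
$$\frac12\cdot\frac x2+\frac12\cdot\frac{h-x}{h}\cdot\frac h2=\frac h4.$$
Summing over groups and windows gives $\Omega(N\sqrt{VT})$.

**Finding an uncontested arm.** We use $K'$ *ordinary* arms and a parameter $m$.

- For (a), let $K'=2N-2$ and $m=\lfloor N/30\rfloor$.
- For (b), let $K'=K-2$ and $m=\lfloor K'/6\rfloor$.

Two further arms are *markers*. Use $V$ segments of length at least $\lfloor T/V\rfloor$. In segment $s$, player $i$ reaches marker $(i+s)\bmod2$, so every set changes at every boundary. Player $N$ also reaches all arms other than the markers.

In each segment, draw a fresh uniform set $B$ of $3m-1$ ordinary arms. Each player $i<N$ independently receives $m-1$ uniform arms of $B$ and one uniform ordinary arm $y_i\notin B$. In (a), all arms pay 1. In (b), arms of $B$ pay $1/10$ and all others pay 1. In both cases, $B$ yields at most $N/10$ per step.

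At least $N-1$ ordinary arms lie outside $B$. The expected number of distinct $y_i$, and hence the expected optimum, is at least $(N-1)/2$.

We claim that, for a small constant $c_2>0$, player $i<N$ pulls $y_i$ within the first $\tau=\lfloor c_2m/\log K'\rfloor$ steps of the segment with probability at most $1/10$.

Suppose not. Give Alice and Bob sets $X,Y\subseteq[4m-1]$ as in Lemma 10. With public coins, they generate the seed, all earlier segments, and a uniform injection $\pi$ from $[4m-1]$ into the ordinary arms. Alice simulates player $i$ with ordinary arms $\pi(X)$. Bob sets $B=\pi([4m-1]\setminus Y)$, draws the other players' sets and simulates those players.

In each step, Alice names her action and Bob returns her reward. This takes $O(\log K')$ bits. Bob declares an intersection if she names an ordinary arm outside $B$.

If $X\cap Y=\emptyset$, he never does so. If $|X\cap Y|=1$, the simulated instance has exactly our distribution, so he does so with probability above $1/10$. Eleven repetitions give error below $1/3$ using $O(\tau\log K')$ bits. For small $c_2$ this contradicts Lemma 10, which proves the claim.

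In each of these steps, the expected reward is at most $N/10$ from $B$, plus 2 from the markers, 1 from player $N$, and $N/10$ from the $y_i$. For large $N_0$, the regret per step is at least $N/4$ and $\tau\ge1$. The total regret is
$$\Omega\big(\min\{NT,\ NVm/\log K'\}\big).$$
This gives the second term in both (a) and (b).

**Learning the rewards.** Form $N$ disjoint sets of $\lfloor K/N\rfloor\ge2$ arms. Attach any leftover arms, paying $1/2$, to one of them. Use $V$ segments of length at least $\lfloor T/V\rfloor$, and rotate the sets among the players at each boundary.

For each set and segment, draw an independent instance from Lemma 11, mapping its rewards $0,1$ to $1/2,1$. The $NV$ independent problems have total regret $\Omega(\min\{NT,\sqrt{NKVT}\})$. This completes (b). ∎

### Proof of Theorem 3

By Hoeffding's inequality, with high probability every tested value is within $\epsilon$ of its mean. In particular, $w_{ik}\ge\mu_k-\epsilon$ always.

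Fix a period, and let $M'$ count the arm moves after its first step. If $M'\ge N$, bound the regret by $N$ per step. Assume now that $M'<N$, and call an arm *steady* if it makes none of these moves. Give unheld arms price zero.

**Invariants.** An arm has at most one holder. Indeed, two visitors who stay through a frame jam each other, and a holder who retains access hears any completed "take". A holder satisfies $w_{ik}=u_i+p_k$, and the price of a steady arm never falls.

In each frame, a bidder visits a given listed steady arm alone with probability at least $1/(eN)$. With high probability she therefore learns the price of every such arm during any $CN\ell$ consecutive bidding frames. All quantities are multiples of $\epsilon$, so declining an arm means $w_{ik}-p_k\le u_i$. Hence, at all times,
$$w_{ik}\le u_i+p_k+\epsilon\qquad\text{for every steady arm $k$ listed by $i$.}\tag{6}$$

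**The amount of bidding.** The prices sum to at most $N$. Each taking raises this sum by at least $\epsilon$, and each move lowers it by at most 1. So there are at most $2N/\epsilon$ takings. There are $O(N/\epsilon)$ lowerings and retirements.

A bidder has one of these events at least every $CN\ell$ bidding frames. The number of bidders, summed over the frames of the period, is therefore $\tilde O(N^2/\epsilon)$.

**The regret of a frame.** Consider a frame that starts with $b$ bidders. Deleting unsteady arms from an optimal matching loses at most $M'$, and what remains was available at the start of the period.

At that start, some matching of maximum $w$-value uses only listed arms. This is because a player matched outside her list has an unused listed arm of at least the same value. The unsteady links of this matching have value at most $M'$. By (6),
$$\mathrm{OPT}(t)\le2M'+2\epsilon N+\sum_iu_i+\sum_kp_k\le2M'+2\epsilon N+b+\sum_{i\text{ holds }k}w_{ik}.$$

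All but $b+M'$ holders collect rewards throughout the frame. The regret per step is thus at most $3M'+3\epsilon N+2b$, plus the number of collecting holders whose arm is untested.

A player collects from a given untested arm for at most $\lceil C\ell/\epsilon^2\rceil$ steps plus one period, which is $\tilde O(N/\epsilon^2)$ steps. Also, $\min\{N,M'\}$ sums to at most $M$ over the periods. Therefore
$$R(T)=\tilde O\big(\epsilon NT+(M+NK)N/\epsilon^2\big).$$
If $M+NK\ge T$, the theorem is trivial. Otherwise take $1/\epsilon=\lceil(T/(M+NK))^{1/3}\rceil$. ∎

### Auxiliary Lemmas

**Lemma 6** (Althöfer et al. 1993). *Every graph on $v\le2^\ell$ vertices has a subgraph with at most $3v$ edges in which the ends of each original edge are within distance $2\ell$.*

**Lemma 7.** *Let $Y$ contain each element of a finite set independently with probability $\alpha$. Fix a family of at most $e^m$ subsets. With probability at least $1-e^{-m}$, every $B$ in the family satisfies $\alpha|B|\le2|B\cap Y|+16m$.*

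*Proof.* If $\alpha|B|>16m$, the Chernoff bound gives $\Pr(|B\cap Y|<\alpha|B|/2)\le e^{-2m}$. Take a union bound. ∎

**Lemma 8** (Topkis 1985). *Suppose $a$ items are distributed over a connected graph with $n$ vertices. In each stage, every vertex sends all its neighbors one item that it knows and has not yet sent, if there is one. After $a+n$ stages, every vertex knows every item.*

**Lemma 9** (Grünbaum 1960). *A half-space whose interior does not contain the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

**Lemma 10** (Razborov 1992). *Alice and Bob hold $m$-element subsets of $[4m-1]$ that share at most one element. Every public-coin protocol that decides whether they intersect, with error at most $1/3$, exchanges $\Omega(m)$ bits.*

**Lemma 11** (Auer et al. 2002). *For $k\ge2$ arms and horizon $H$, there is a distribution over Bernoulli instances on which every single-player policy has expected regret $\Omega(\min\{H,\sqrt{kH}\})$.*
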